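\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\LT}{\hat V^{\mathrm{LTMLE}}}

\title{A Simpler Analysis of Targeted Off-Policy Evaluation\\ through Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Longitudinal Targeted Maximum Likelihood Estimator (LTMLE) for
off-policy evaluation. The main theorem of Bibaut, Malenica, Vlassis and van der
Laan (2019) states that it has bias $o(1/\sqrt n)$ and error $O_P(1/\sqrt n)$.
We give a short, self-contained proof, based on the fact that the score
equations of the estimator are monotone in each fitted intercept. The only
probabilistic tools are Chebyshev's inequality and the replacement of one
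trajectory by an independent copy. The proof uses no empirical process theory
and no assumption on the initial estimators, and it improves the bias to
$O(1/n)$, which is the right order. We also recover asymptotic normality.
\end{abstract}

\section{Introduction}

In \textit{off-policy evaluation} (OPE), trajectories logged under one policy
are used to estimate the expected return of another. The \textit{direct method}
reads the answer from a fitted model, and inherits the bias of that model.
\textit{Importance sampling} reweights the observed rewards
\citep{precup2000}, which removes the bias but can make the variance large.
\textit{Doubly robust} estimators combine the two \citep{jiang2016,thomas2016}.

\citet{bibaut2019} introduced to OPE an estimator of this third kind, the LTMLE,
which descends from sequential regression \citep{bang2005} and targeted maximum
likelihood \citep{vdl2006}. It corrects an initial estimate of the action-value
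functions by fitting one logistic intercept per time step. Their main result
(their Theorem~1) is that this correction yields bias $o(1/\sqrt n)$ and error
$O_P(1/\sqrt n)$, even if the initial estimate converges to the wrong limit.

Our contribution has three parts. First, we derive that theorem from two
elementary lemmas, each proved in a few lines. Second, the proof gives more than
the original statement: the bounds hold at every sample size, the bias is
$O(1/n)$, and both hypotheses on the initial estimate are dropped. Finally, we
show in the appendix that one of the two lemmas also yields the limiting normal
distribution. The appendix is not needed for the main theorem.

\section{Statistical Formulation}

\subsection{Markov Decision Process}

A trajectory $H=(S_1,A_1,R_1,\dots,S_T,A_T,R_T)$ of a Markov Decision Process
lists the states, actions and rewards up to a fixed horizon $T$, starting from a
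fixed state $S_1=s_1$. The data are i.i.d.\ trajectories generated by a known
behavior policy $\pi_b$, and $P$ denotes their law. They are divided into a
training split $\mathcal D^{(0)}$ and a targeting split
$\mathcal D^{(1)}=(H_1,\dots,H_n)$. In \citet{bibaut2019} the targeting split is
a fixed fraction of the data, so rates in our $n$ are also rates in the total
sample size. We write $Pf=\int f\,dP$ and $P_nf=n^{-1}\sum_{i=1}^n f(H_i)$. The
symbols $E$ and $\Pr$ refer to the randomness of the data.

\subsection{Estimation Target}

Let $E_{\pi_e}$ denote integration over a trajectory generated by the evaluation
policy $\pi_e$, and let $\gamma\in(0,1]$ be the discount factor. The
action-value functions and the estimation target are\footnote{The first display
of \citet{bibaut2019} has $\gamma^t$ in place of $\gamma^{t-1}$. We follow their
general definition of $V_t$, which is the one their algorithm estimates.}
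\[
Q_t(s,a)=E_{\pi_e}\Big[\sum_{\tau=t}^T\gamma^{\tau-t}R_\tau\,\Big|\,S_t=s,A_t=a\Big],
\qquad
V_1(s_1)=E_{\pi_e}\sum_{t=1}^T\gamma^{t-1}R_t .
\]
Let $\rho_t=\prod_{\tau\le t}\pi_{e,\tau}(A_\tau|S_\tau)/\pi_{b,\tau}(A_\tau|S_\tau)$.
The following are Assumptions 1, 2 and~5 of \citet{bibaut2019}.

\begin{assumption}[Absolute continuity]\label{as:ac}
$\pi_{b,t}(a|s)>0$ whenever $\pi_{e,t}(a|s)>0$.
\end{assumption}

\begin{assumption}[Bounded rewards]\label{as:r}
There is $r>0$ with $\max_t|R_t|\le r$ almost surely.
\end{assumption}

\begin{assumption}[Bounded ratios]\label{as:M}
There is $M<\infty$ with $\max_t\rho_t\le M$ almost surely.
\end{assumption}

We discard the null set of trajectories on which these bounds fail. By
Assumption~\ref{as:ac}, $\rho_t$ is the likelihood ratio of the part of the
trajectory that precedes $A_{t+1}$ (the whole trajectory if $t=T$). So, for every
bounded function $Y$ of that part,
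\begin{equation}\label{eq:is}
P(\rho_tY)=E_{\pi_e}Y .
\end{equation}

\section{The existing approach}

\subsection{The sample-splitting LTMLE}

We recall the estimator of \citet[Section~4.3]{bibaut2019}. Let
$\hat Q_1,\dots,\hat Q_T$ be initial estimators computed from
$\mathcal D^{(0)}$, let $\sigma$ be the logistic function, and
put\footnote{We use the deterministic range of their formal definition and of
their proofs. Their pseudo-code substitutes the largest observed absolute reward
for $r$.} $\Delta_t=r\sum_{\tau=t}^T\gamma^{\tau-t}$. Given a threshold
$\delta_n\in(0,1/2)$, let $q_t$ be the function $(\hat Q_t+\Delta_t)/(2\Delta_t)$
clipped to $[\delta_n,1-\delta_n]$. The second-stage models are
\begin{equation}\label{eq:model}
\begin{aligned}
\hat Q_t(\epsilon)&=\Delta_t\big\{2\sigma\big(\sigma^{-1}(q_t)+\epsilon\big)-1\big\},\\
\hat V_t(\epsilon)(s)&=\sum_a\pi_{e,t}(a|s)\,\hat Q_t(\epsilon)(s,a),
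\end{aligned}
\end{equation}
with $\hat V_{T+1}\equiv0$. We view action-value and value functions with index
$t$ as functions of $H$, by evaluating them at $(S_t,A_t)$ and at $S_t$.

For $t=T,\dots,1$, the intercept $\hat\epsilon_t$ is fitted on
$\mathcal D^{(1)}$ by logistic maximum likelihood, with weight $\rho_t$, offset
$\sigma^{-1}(q_t)$ and outcome
\[
U_t=\big(R_t+\gamma\hat V_{t+1}(\hat\epsilon_{t+1})+\Delta_t\big)/(2\Delta_t)\in[0,1].
\]
The derivative of the log likelihood is
$P_n[\rho_t\{U_t-\sigma(\sigma^{-1}(q_t)+\epsilon)\}]$. Setting it to zero gives
the score equation
\begin{equation}\label{eq:score}
P_n\big[\rho_t\big\{R_t+\gamma\hat V_{t+1}(\hat\epsilon_{t+1})-\hat Q_t(\hat\epsilon_t)\big\}\big]=0 .
\end{equation}
The estimator is $\LT=\hat V_1(\hat\epsilon_1)(s_1)$.

A logistic likelihood need not have a finite maximizer, so we let $\epsilon$
range over the compact interval $[-\infty,\infty]$, with $\sigma(-\infty)=0$ and
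$\sigma(\infty)=1$. The derivative above is continuous, nonnegative at $-\infty$
and nonpositive at $\infty$. Hence \eqref{eq:score} always has a root. If there
are several, any measurable choice will do.

\subsection{The empirical process analysis}

The difficulty is that the intercepts depend on the trajectories over which
\eqref{eq:score} averages. \citet{bibaut2019} assume that the initial estimators
converge, and that their limits stay away from the ends of the allowed range.
They prove convergence of the log likelihoods and deduce convergence of the
intercepts by convexity. They then control the remainder of a first order
expansion with covering numbers, an entropy integral and a maximal inequality.
This yields a limit in distribution. To pass from there to the bias one also
needs uniform integrability of the rescaled error, a step their proof does not
supply.

Control of an empirical process over the second-stage model is the standard
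method for such estimators \citep{zheng2011,diaz2023}, and it remains in use in
recent work \citep{diaz2026}. These papers also allow estimated weights and pool
several folds, which the theorem considered here does not.

\section{Longitudinal TMLE as a monotone system}

\subsection{High level description}

The left side of \eqref{eq:score} decreases in $\hat\epsilon_t$ and increases in
$\hat\epsilon_{t+1}$. We may therefore replace the intercepts by bounds on them
and keep an inequality. We choose bounds that are independent of the trajectory
at which they are evaluated.

For the rate, the bounds do not depend on $\mathcal D^{(1)}$ at all. This is the
crossing argument of \citet{huber1964} for one monotone equation, applied to a
chain of $T$ equations.

For the bias, the bounds come from relaxing the equations by multiples of $1/n$.
For one monotone equation this is the idea of conformal risk control
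\citep{angelopoulos2022}. \citet{angelopoulos2026} interprets it as algorithmic
stability, the setting in which replacing one observation is a standard device
\citep{bousquet2002}. \citet{joshi2025} extend conformal risk control to several
thresholds chosen in turn, and theirs is the closest multi-stage precedent we
know. Nested families whose index shifts by one when an observation changes are
also familiar from differential privacy \citep{nissim2007}. We claim none of
these devices as new. Our contribution is to show that they suffice to analyze
the LTMLE.

\subsection{Guarantees}

\begin{theorem}\label{thm:main}
Make Assumptions \ref{as:ac}--\ref{as:M} and put $B=2M\Delta_1$. For arbitrary
initial estimators and thresholds, every $n\ge1$ and every $x>0$,
\[
\big|E\LT-V_1(s_1)\big|\le\frac{2BT^2}{n},
\qquad
\Pr\big(|\LT-V_1(s_1)|>x\big)\le\frac{2B^2T^3}{nx^2}.
\]
In particular, the bias is $o(1/\sqrt n)$ and $\LT-V_1(s_1)=O_P(1/\sqrt n)$.
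\end{theorem}

The last sentence is Theorem~1 of \citet{bibaut2019}, without their Assumptions
3 and~4 and without the requirement that $\delta_n\to0$.

The order $1/n$ cannot be improved. Take $T=1$, actions $0$ and $1$, reward
$R_1=A_1$ and a constant $\hat Q_1$. Let action $1$ have probability $1/2$ under
$\pi_b$ and $2/3$ under $\pi_e$. Then \eqref{eq:score} gives $\LT=\phi(P_nA_1)$,
where $\phi(y)=2y/(1+y)$. Since $\phi(1/2)=V_1(s_1)$ and $\phi''\le-1/2$ on
$[0,1]$, the bias is at most $-\frac14\mathrm{Var}(P_nA_1)=-1/(16n)$.

\section{Theoretical analysis}\label{sec:proof}

We fix notation, state two lemmas, deduce Theorem~\ref{thm:main}, and then prove
the lemmas. The bounds in the theorem do not involve $\mathcal D^{(0)}$, so it
suffices to prove them conditionally on $\mathcal D^{(0)}$. In this section the
initial estimators are therefore fixed functions.

Let $c_t=E_{\pi_e}\sum_{\tau=t}^T\gamma^{\tau-1}R_\tau$. For $1\le t\le T$, define
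\begin{align*}
f_t(\epsilon)&=\gamma^{t-1}\rho_t\hat Q_t(\epsilon)-c_t,\\
g_t(\epsilon)&=\gamma^{t-1}\rho_t\big\{R_t+\gamma\hat V_{t+1}(\epsilon)\big\}-c_t,\\
m_t(\epsilon)&=\gamma^{t-1}E_{\pi_e}\hat Q_t(\epsilon)-c_t,
\end{align*}
and set $m_{T+1}\equiv0$. By \eqref{eq:model}, all of these are bounded,
continuous and nondecreasing in $\epsilon$, and $m_1,\dots,m_T$ are strictly
increasing. For $\bm\epsilon\in[-\infty,\infty]^T$, put
\[
D_t(\bm\epsilon)=g_t(\epsilon_{t+1})-f_t(\epsilon_t),
\qquad\text{so that}\qquad |D_t(\bm\epsilon)|\le2M\Delta_t\le B .
\]
The functions $g_T$ and $m_{T+1}$ ignore their argument, and we set every
coordinate with index $T+1$ to $0$. From \eqref{eq:is}, the identity
$E_{\pi_e}\hat V_t(\epsilon)=E_{\pi_e}\hat Q_t(\epsilon)$ and \eqref{eq:score},
\begin{equation}\label{eq:facts}
\begin{gathered}
Pf_t(\epsilon)=m_t(\epsilon),\qquad Pg_t(\epsilon)=m_{t+1}(\epsilon),\\
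P_nD_t(\hat{\bm\epsilon})=0,\qquad \LT-V_1(s_1)=m_1(\hat\epsilon_1).
\end{gathered}
\end{equation}

The first lemma concerns approximate solutions of the score equations. For each
integer $k\ge0$, let
\[
\mathcal E^k=\Big\{\bm\epsilon\in[-\infty,\infty]^T:\
\max_t|P_nD_t(\bm\epsilon)|\le\frac{2Bk}{n}\Big\},
\qquad
\epsilon_t^k=\max_{\bm\epsilon\in\mathcal E^k}\epsilon_t .
\]
The maximum exists because $\mathcal E^k$ is compact and contains
$\hat{\bm\epsilon}$.\footnote{It is measurable: $\epsilon^k_t\ge y$ exactly when
the infimum of $\max_\tau|P_nD_\tau|$ over a fixed countable dense subset of the
compact set $\{\bm\epsilon:\epsilon_t\ge y\}$ is at most $2Bk/n$.}

\begin{lemma}[Replacement]\label{lem:swap}
For $1\le t\le T$ and $k\ge1$,
\[
E\,m_t(\epsilon_t^{k-1})\le E\,m_{t+1}(\epsilon_{t+1}^{k+1})+\frac{2Bk}{n}.
\]
\end{lemma}

The second lemma bounds the error by evaluating the score equations at a single
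point. For $\bm x\in\mathbb R^T$, let $\theta_t(\bm x)$ be the point of
$[-\infty,\infty]$ at which $m_t$ is closest to $x_t+\dots+x_T$. The map
$\bm\theta=(\theta_1,\dots,\theta_T)$ does not depend on $\mathcal D^{(1)}$.

\begin{lemma}[Comparison]\label{lem:comp}
For every sample and every $\bm x\in\mathbb R^T$, if
$(P_n-P)D_t(\bm\theta(\bm x))<x_t$ for all $t$, then
$m_1(\hat\epsilon_1)\le x_1+\dots+x_T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Changing the signs of the rewards, the initial estimators and the intercepts
preserves \eqref{eq:score} and changes the sign of the error
$m_1(\hat\epsilon_1)$. So we only need to bound this error from above.

Apply Lemma~\ref{lem:swap} with $k=2t-1$ and sum over $t$. The sum telescopes.
Since $\hat\epsilon_1\le\epsilon_1^0$ and $m_{T+1}=0$,
\[
E\,m_1(\hat\epsilon_1)\le E\,m_1(\epsilon_1^0)
\le\frac{2B}{n}\sum_{t=1}^T(2t-1)=\frac{2BT^2}{n}.
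\]
Next apply Lemma~\ref{lem:comp} with $\bm x=(x/T,\dots,x/T)$. Each
$D_t(\bm\theta(\bm x))$ is a fixed function bounded by $B$, so Chebyshev's
inequality gives
\[
\Pr\big(m_1(\hat\epsilon_1)>x\big)
\le\sum_{t=1}^T\Pr\Big((P_n-P)D_t(\bm\theta(\bm x))\ge\frac xT\Big)
\le\frac{B^2T^3}{nx^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:swap}}

\begin{proof}
Choose $\bm\epsilon\in\mathcal E^k$ with $\epsilon_t=\epsilon_t^k$. Then
$\epsilon_{t+1}\le\epsilon_{t+1}^k$, and so
\begin{equation}\label{eq:envelope}
P_nf_t(\epsilon_t^k)\le P_ng_t(\epsilon_{t+1})+\frac{2Bk}{n}
\le P_ng_t(\epsilon_{t+1}^k)+\frac{2Bk}{n}.
\end{equation}
Fix $i$, replace $H_i$ by a fresh independent trajectory, and mark with a tilde
the objects computed from the new sample. They have the same law as the original
objects and are independent of $H_i$. The replacement moves every
$P_nD_\tau(\bm\epsilon)$ by at most $2B/n$, so
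$\tilde{\mathcal E}^{k-1}\subseteq\mathcal E^k\subseteq\tilde{\mathcal E}^{k+1}$.
By monotonicity, and then by independence and \eqref{eq:facts},
\begin{align*}
E\big[f_t(\epsilon_t^k)(H_i)\big]
&\ge E\big[f_t(\tilde\epsilon_t^{\,k-1})(H_i)\big]=E\,m_t(\epsilon_t^{k-1}),\\
E\big[g_t(\epsilon_{t+1}^k)(H_i)\big]
&\le E\big[g_t(\tilde\epsilon_{t+1}^{\,k+1})(H_i)\big]=E\,m_{t+1}(\epsilon_{t+1}^{k+1}).
\end{align*}
Average over $i$ and insert these bounds in the expectation of
\eqref{eq:envelope}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:comp}}

\begin{proof}
Write $\bm\theta=\bm\theta(\bm x)$ and $u_t=x_t+\dots+x_T$, with $u_{T+1}=0$.
Suppose that $m_1(\hat\epsilon_1)>u_1$, and let $t\le T$ be the last index with
$m_t(\hat\epsilon_t)>u_t$. For each $\tau$, the range of $m_\tau$ is a closed
interval and $m_\tau(\theta_\tau)$ is its point nearest to $u_\tau$. Hence
$m_\tau(\theta_\tau)$ lies between $u_\tau$ and $m_\tau(\hat\epsilon_\tau)$, and
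the choice of $t$ gives
\[
u_t\le m_t(\theta_t)\le m_t(\hat\epsilon_t),
\qquad
m_{t+1}(\hat\epsilon_{t+1})\le m_{t+1}(\theta_{t+1})\le u_{t+1}.
\]
Thus $\theta_t\le\hat\epsilon_t$ and $\theta_{t+1}\ge\hat\epsilon_{t+1}$. By
monotonicity and \eqref{eq:facts},
\[
P_nD_t(\bm\theta)\ge P_nD_t(\hat{\bm\epsilon})=0,
\qquad
PD_t(\bm\theta)=m_{t+1}(\theta_{t+1})-m_t(\theta_t)\le-x_t .
\]
So $(P_n-P)D_t(\bm\theta)\ge x_t$, contrary to the hypothesis.
\end{proof}

\section{Conclusion}

The bias and the rate of the sample-splitting LTMLE follow from the boundedness
and monotonicity of its score equations. Neither the initial estimators nor the
intercepts need to converge. The argument does rely on known importance ratios
and on the independence of the two splits. We make no claim about the separate
cross-validated estimator in the appendix of \citet{bibaut2019}, whose
intercepts are shared across folds.

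\appendix

\section{Asymptotic distribution}

In proving their Theorem~1, \citet{bibaut2019} also identify the limit law of
the estimator. We recover it from Lemma~\ref{lem:comp}. Only here do we need the
initial estimators to converge.

\begin{assumption}\label{as:conv}
We have $\delta_n\to0$. For each $t$ there is a fixed function $Q_{t,\infty}$
such that $\|\hat Q_t-Q_{t,\infty}\|_{P,2}=o_P(1)$ and such that
$q_{t,\infty}=(Q_{t,\infty}+\Delta_t)/(2\Delta_t)$ takes values in $(0,1)$.
\end{assumption}

This follows from their choice of thresholds and their Assumptions 3 and~4, the
latter read on the normalized scale as in their proofs.

Define $Q_{t,\infty}(\epsilon)$ by \eqref{eq:model} with $q_{t,\infty}$ in place
of $q_t$. Its mean under $\pi_e$ increases continuously and strictly from
$-\Delta_t$ to $\Delta_t$, so it equals $E_{\pi_e}Q_t$ at a unique
$\epsilon_t^*\in[-\infty,\infty]$. Let $Q_t^*=Q_{t,\infty}(\epsilon_t^*)$, let
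$V_t^*$ be the corresponding value function, with $V^*_{T+1}=0$, and put
\[
D^*=\sum_{t=1}^T\gamma^{t-1}\rho_t\big(R_t+\gamma V_{t+1}^*-Q_t^*\big).
\]
By \eqref{eq:is} and the equalities $E_{\pi_e}Q_t^*=E_{\pi_e}Q_t$, we have
$PD^*=0$.

\begin{theorem}\label{thm:clt}
Under Assumptions \ref{as:ac}--\ref{as:conv},
\[
\sqrt n\big(\LT-V_1(s_1)\big)=\sqrt n\,P_nD^*+o_P(1)
\xrightarrow{d}\mathcal N\big(0,\mathrm{Var}_P(D^*)\big).
\]
\end{theorem}

If $Q_{t,\infty}=Q_t$ for all $t$, then $\epsilon_t^*=0$ and $Q_t^*=Q_t$. The
limit is then that of the doubly robust estimator of \citet{jiang2016} built on
the true action-value functions.

\begin{proof}
We use the notation of Section~\ref{sec:proof}, with $\mathcal D^{(0)}$ now
random. If a function $\varphi$ is determined by $\mathcal D^{(0)}$ and
$|\varphi|\le C$, then
\begin{equation}\label{eq:var}
E\big[n\{(P_n-P)\varphi\}^2\,\big|\,\mathcal D^{(0)}\big]\le P\varphi^2\le C\,P|\varphi| .
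\end{equation}

\medskip\noindent\textbf{Step 1: linearization.}
We combine monotonicity with a finite grid, as is classical for sample quantiles
\citep{bahadur1966,ghosh1971}. For $\bm h\in\mathbb R^T$, let
\[
Z_t(\bm h)=\sqrt n\,(P_n-P)D_t\big(\bm\theta(\bm h/\sqrt n)\big).
\]
Monotonicity and \eqref{eq:facts} give
$P|f_t(\epsilon)-f_t(\epsilon')|=|m_t(\epsilon)-m_t(\epsilon')|$, and likewise
for $g_t$ and $m_{t+1}$. Projection onto an interval is $1$-Lipschitz, so
$P|D_t(\bm\theta(\bm x))-D_t(\bm\theta(\bm0))|\le2\|\bm x\|_1$. By
\eqref{eq:var}, $Z_t(\bm0)=O_P(1)$, and $Z_t(\bm h)-Z_t(\bm0)=o_P(1)$ for each
fixed $\bm h$.

Fix $\kappa>0$, and let $\hat h_t$ be the multiple of $\kappa$ in
$[Z_t(\bm0)+\kappa,Z_t(\bm0)+2\kappa)$. The vector $\hat{\bm h}$ is $O_P(1)$ and
lies on a fixed lattice. It therefore belongs to a fixed finite set with
probability as close to one as we wish, and so
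$Z_t(\hat{\bm h})-Z_t(\bm0)=o_P(1)$. With probability tending to one, we thus
have $Z_t(\hat{\bm h})<\hat h_t$ for all $t$. On this event,
Lemma~\ref{lem:comp} with $\bm x=\hat{\bm h}/\sqrt n$ gives
\[
\sqrt n\,m_1(\hat\epsilon_1)\le\sum_t\hat h_t\le\sum_tZ_t(\bm0)+2T\kappa .
\]
The change of signs used for Theorem~\ref{thm:main} negates both
$m_1(\hat\epsilon_1)$ and $Z_t(\bm0)$, so it gives the matching lower bound. As
$\kappa$ is arbitrary,
\begin{equation}\label{eq:lin}
\sqrt n\big(\LT-V_1(s_1)\big)=\sqrt n\,(P_n-P)\sum_tD_t(\bm\theta(\bm0))+o_P(1).
\end{equation}

\medskip\noindent\textbf{Step 2: identifying the limit.}
The map $q\mapsto\sigma(\sigma^{-1}(q)+\epsilon_t^*)$ on $(0,1)$ has derivative
between $0$ and $\exp|\epsilon_t^*|$ if $\epsilon_t^*$ is finite, and is constant
otherwise. In both cases it is Lipschitz. Moreover
$|q_t-q_{t,\infty}|\le|\hat Q_t-Q_{t,\infty}|/(2\Delta_t)+\delta_n$. By
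\eqref{eq:is} and Assumptions \ref{as:M} and~\ref{as:conv},
\[
d_t:=E_{\pi_e}\big|\hat Q_t(\epsilon_t^*)-Q_t^*\big|=o_P(1).
\]
Since $|c_t|\le\gamma^{t-1}\Delta_t$, the range of $m_t$ contains $0$. Hence
$m_t(\theta_t(\bm0))=0$, that is,
$E_{\pi_e}\hat Q_t(\theta_t(\bm0))=E_{\pi_e}Q_t=E_{\pi_e}Q_t^*$. The function
$\hat Q_t(\theta_t(\bm0))-\hat Q_t(\epsilon_t^*)$ has constant sign, so its mean
absolute value under $\pi_e$ is
$|E_{\pi_e}\{Q_t^*-\hat Q_t(\epsilon_t^*)\}|\le d_t$. Therefore
$E_{\pi_e}|\hat Q_t(\theta_t(\bm0))-Q_t^*|\le2d_t$. By Jensen's inequality the
value functions satisfy the same bound, and \eqref{eq:is} gives
\[
P\Big|\sum_tD_t(\bm\theta(\bm0))-D^*\Big|\le4\sum_td_t=o_P(1).
\]
By \eqref{eq:var} with $C=2BT$, we may replace $\sum_tD_t(\bm\theta(\bm0))$ by
$D^*$ in \eqref{eq:lin}. The central limit theorem for the fixed, bounded and
centered function $D^*$ finishes the proof.
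\end{proof}

\end{document}
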